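# How greedy must complete-link be? A threshold for cohesion under approximate merges

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta and Laber separated complete-link from single-link by comparing the largest diameter of a $k$-clustering with the optimal average diameter. Their argument uses very little of the greedy rule, and we ask how much of the rule is needed.

Suppose that each merge may exceed the smallest available complete-link distance by a factor $c$. We show that these errors compound only above a threshold. For $c\le 1.13$ the worst-case ratio is $\Theta(k)$, which improves the known bounds even for exact merges. For $c\ge1.45$ it is $k^{1+\Omega(1)}$, and for $c\ge 3.28$ it is $k^{\log_2c+o(1)}$. It follows that the separation from single-link survives exactly when $c<4$.

We also show that the exponent $\log_2 3$ of Dasgupta and Laber is optimal for their class of linkage methods, and we find the exact worst-case merge height in that class.

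## 1 Introduction

Linkage methods cluster $n$ points by starting from singletons and repeatedly replacing two clusters with their union. The result is a sequence of clusterings $\mathcal C^0,\dots,\mathcal C^{n-1}$, which we call an *execution*. Complete-link merges a pair that minimizes
$$\mathrm{dist}_{CL}(A,B)=\max\{dist(x,y)\mid x\in A,\ y\in B\}.$$
Single-link uses $\mathrm{dist}_{SL}$, the corresponding minimum.

Dasgupta and Laber [2024] gave a worst-case reason to prefer complete-link when compact clusters are wanted. Relative to the optimal *average* diameter of a $k$-clustering, its largest diameter is at most $k^{\log_23}$, while that of single-link can be $\Omega(k^2)$. They also observed that their analysis extends to any rule whose distance lies between $\mathrm{dist}_{SL}(A,B)$ and the diameter of $A\cup B$.

This suggests a question: how far can a method stray from the greedy choice before its cohesion deteriorates, and before it loses its advantage over single-link? A cluster is built over many scales, so one would expect an error of $1+\varepsilon$ per merge to raise the exponent of $k$ for every $\varepsilon>0$. Here we show that this expectation is false.

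### 1.1 Our Results

Let $(\mathcal X,dist)$ be a metric space with $n>k$ points. We write $\mathrm{OPT}_{DM}(k)$ and $\mathrm{OPT}_{AV}(k)$ for the smallest maximum diameter and the smallest average diameter of a $k$-clustering.

For $c\ge1$, an execution is *$c$-approximate* if every merged pair has $\mathrm{dist}_{CL}$ at most $c$ times the minimum over the pairs available at that moment. Let $R_c(k)$ be the supremum, over instances and $c$-approximate executions, of the maximum diameter of the resulting $k$-clustering divided by $\mathrm{OPT}_{AV}(k)$. Its exponent is
$$\gamma(c)=\limsup_{k\to\infty}\frac{\log R_c(k)}{\log k}.$$

**Approximate merges.** Let $c_0=(1+\sqrt{65})/8=1.132\ldots$ and $c_1=2^{1/\log_2(3/2)}=3.270\ldots$

**Theorem 1.1.**

- (a) If $1\le c<c_0$, then $R_c(k)=\Theta(k)$.
- (b) If $c>3^{1/3}=1.442\ldots$, then $\gamma(c)>1$.
- (c) $\gamma(c)=\log_2c$ if and only if $c\ge c_1$.

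The lower bounds hold even against $\mathrm{OPT}_{DM}(k)$, so the theorem is true for both benchmarks.

Since $\gamma$ is nondecreasing, there is a critical tolerance $c^*\in[c_0,3^{1/3}]$ such that $\gamma=1$ below $c^*$ and $\gamma>1$ above it. Moreover, $\gamma(c)<2$ exactly when $c<4$. Thus $4$ is the tolerance at which the separation from single-link disappears.

**Other linkage methods.** In Section 6 we show that the worst-case merge height in the class of Dasgupta and Laber is exactly $\Pi(k)\,\mathrm{OPT}_{DM}(k)$. Here $\Pi(k)=\Theta(k^{\log_23})$ is the number of odd entries in the first $k$ rows of Pascal's triangle. So no argument that covers their whole class can give a linear bound.

**Limitations.** We do not determine $c^*$, and for $c_0\le c<c_1$ we only have upper and lower bounds on $\gamma(c)$. The constant in part (a) is extremely large, so the earlier bounds remain the informative ones for small $k$.

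### 1.2 Related Work

**Complete-link and single-link.** For complete-link in general metric spaces, Dasgupta and Long [2005] proved a lower bound of $\Omega(\log k)\,\mathrm{OPT}_{DM}(k)$. Arutyunova et al. [2023] raised it to $\Omega(k)\,\mathrm{OPT}_{DM}(k)$, which is the lower bound in Theorem 1.1(a). Their instance uses shifted, overlapping clusters, and we borrow this idea in Section 5. They also showed that the maximum diameter of single-link is $O(k)\,\mathrm{OPT}_{DM}(k)$, and hence $O(k^2)\,\mathrm{OPT}_{AV}(k)$.

To our knowledge, the best published upper bounds for complete-link are $k^{1.30}\,\mathrm{OPT}_{DM}(k)$ and $k^{1.59}\,\mathrm{OPT}_{AV}(k)$ [Dasgupta and Laber, 2024]. Laber and Batista [2024] build on the latter to bound the diameter of average-link.

**Fixed dimension.** Ackermann et al. [2014] and Großwendt and Röglin [2015] analyse complete-link in $\mathbb R^d$. They treat the merges down to $O(k)$ clusters separately from the remaining ones. Section 3 makes a similar division without assuming bounded dimension.

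**Approximate merges.** This relaxation is a standard way to speed up linkage methods. See Krznaric and Levcopoulos [2002] for complete-link, and Abboud et al. [2019] and Dhulipala et al. [2021] for other rules. We know of no earlier study of its effect on the exponent of $k$.

## 2 Preliminaries

The *level* of a clustering $\mathcal C$ with at least two clusters is
$$h(\mathcal C)=\min\{\mathrm{diam}(A\cup B)\mid A,B\in\mathcal C,\ A\ne B\}.$$

**Proposition 2.1.** The level never decreases along an execution. In a $c$-approximate execution, the cluster created by the merge in $\mathcal C$ has diameter at most $c\,h(\mathcal C)$.

*Proof.* Two distinct clusters of a later clustering contain two distinct clusters of an earlier one, which gives the first statement. The merged pair satisfies $\mathrm{dist}_{CL}(A,B)\le c\,h(\mathcal C)$. By induction and the first statement, the same bound holds for $\mathrm{diam}(A)$ and $\mathrm{diam}(B)$. ∎

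A *piece* is a cluster that appears at some time in the execution. The *subpieces* of $S$ are the pieces contained in $S$, including $S$ itself. The piece created when $A$ is merged is denoted by $A^+$.

We compare the execution with a partition $\mathcal T$ of some subset of $\mathcal X$, whose parts we call *cells*. Each cell $T$ has diameter $d_T$ and a fixed representative $x_T\in T$. For a piece $P$ covered by the cells, let $U(P)$ be the set of cells that meet $P$, and define
$$w(P)=\max_{T\in U(P)}d_T,\qquad \delta(P)=\max_{T,T'\in U(P)}\big(dist(x_T,x_{T'})+d_T+d_{T'}\big),$$
where $T=T'$ is allowed. The union of the cells in $U(P)$ has diameter at most $\delta(P)$, and
$$\delta(P)\le \mathrm{diam}(P)+4w(P).\tag{1}$$

**Definition 2.2.** A piece $S$ is *$b$-balanced* if $\mathrm{diam}(A^+)\le b\,\delta(A)$ for every proper subpiece $A$ of $S$. A pair $(b,p)$ with $b>1$ and $0<p\le1$ is *admissible* if there is a constant $\Lambda\ge1$ such that
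$$\delta(S)^p\le\Lambda\sum_{T\in U(S)}d_T^{\,p}\tag{2}$$
for every instance, execution, choice of cells and $b$-balanced piece $S$.

## 3 From approximate merges to balanced clusters

An execution need not be balanced, since a small cluster may wait a long time before it is merged. In this section we show that such waiting costs only a constant factor.

Fix an admissible pair $(b,p)$ with its constant $\Lambda$, and a $c$-approximate execution with $c<b$. Constants in this section depend only on $b,c,p,\Lambda$. Write $\sigma(\mathcal T)=\sum_{T\in\mathcal T}d_T^{\,p}$.

**Lemma 3.1.** There is a constant $K$ with the following property. Let $\mathcal C$ be a clustering of the execution with at least two clusters, let $\mathcal S\subseteq\mathcal C$, and let $\mathcal T$ be a partition of $\bigcup\mathcal S$. If $h(\mathcal C)^p>2\Lambda\,\sigma(\mathcal T)$, then $|\mathcal S|\le K|\mathcal T|$.

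*Proof.* We may assume that
$$\sigma(\mathcal U)\le\mathrm{diam}\Big(\bigcup\mathcal U\Big)^p\quad\text{for every nonempty }\mathcal U\subseteq\mathcal T.\tag{3}$$
Indeed, replacing a violating family by its union decreases both $|\mathcal T|$ and $\sigma(\mathcal T)$.

Let $\varepsilon=\min\{1,b/c-1\}$. Call a piece $A\subseteq\bigcup\mathcal S$ *stale* if it belongs to a clustering $\mathcal C'$, not later than $\mathcal C$, with $h(\mathcal C')>(1+\varepsilon)\delta(A)$. By Proposition 2.1, a subpiece of a cluster in $\mathcal S$ is $b$-balanced if none of its proper subpieces is stale. A $b$-balanced cluster of $\mathcal S$ is itself stale, by (2) and the hypothesis on $h(\mathcal C)$.

We can therefore choose a minimal stale piece inside each cluster of $\mathcal S$. The chosen pieces and their subpieces are $b$-balanced. It remains to count the chosen pieces.

Any two of them satisfy
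$$\mathrm{diam}(A\cup A')>(1+\varepsilon)\min\{\delta(A),\delta(A')\}.\tag{4}$$
To see this, suppose that the clustering $\mathcal C'$ witnessing that $A$ is stale is not later than the one for $A'$. Then $A'$ contains a cluster of $\mathcal C'$ other than $A$, so $\mathrm{diam}(A\cup A')\ge h(\mathcal C')$.

**Claim.** There is a constant $K_1$ such that, for every point $z$ and every $r>0$, at most $K_1$ chosen pieces $A$ have $\delta(A)\ge r$ and all cells of $U(A)$ inside the ball of radius $10r$ around $z$.

*Proof of the claim.* Put $s=\varepsilon r/8$ and $\rho=s/(b+1)$. By (3), the sum of $d_T^{\,p}$ over the cells inside the ball is at most $(20r)^p$. Call such a cell *big* if $d_T>\rho$. There are at most $(20r/\rho)^p$ big cells.

For a point $x$ of a piece $A$ as in the claim, let $P_x$ be the smallest subpiece of $A$ that contains $x$ and has $\delta(P_x)>\rho$. Balance gives $\mathrm{diam}(P_x)\le b\rho$. Call $x$ *free* if $P_x$ meets no big cell. In that case the cells of $U(P_x)$ lie within distance $s$ of $x$, and $\sigma(U(P_x))\ge\rho^p/\Lambda$ by (2).

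Let $N$ be a maximal set of free points with pairwise distances larger than $2s$. The families $U(P_x)$, $x\in N$, are disjoint, so $|N|\le\Lambda(20r/\rho)^p$.

Define the *type* of $A$ as the set of big cells that it meets, together with the set of points of $N$ within distance $2s$ of it. The number of types is bounded by a constant.

Suppose that $A\neq A'$ have the same type. A free point of $A'$ is within $4s$ of $A$, and any other point of $A'$ is within $b\rho$ of a cell in $U(A)$. Hence
$$\mathrm{diam}(A\cup A')\le\delta(A)+8s\le(1+\varepsilon)\delta(A).$$
The same holds with $A$ and $A'$ exchanged, which contradicts (4). This proves the claim.

We now charge each chosen piece to a cell. Order the representatives by farthest-first traversal [Gonzalez, 1985]. Let $e_T$ be the distance from $x_T$ to the set of its predecessors, with $e_T=\infty$ for the first one. These values are nonincreasing. So, for every $t>0$, each representative is at distance less than $t$ from one with $e_T\ge t$.

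Let $A$ be a chosen piece and let $\delta=\delta(A)$.

- If $\delta=0$, then $A$ is a one-point cell. There are at most $|\mathcal T|$ such pieces.
- If $\delta>0$ and some $T\in U(A)$ has $d_T\ge\delta/4$, then $A$ is counted by the claim with $z=x_T$ and $r=d_T$.
- Otherwise, two representatives of cells in $U(A)$ are at a distance in $(\delta/2,\delta]$. Each is at distance less than $\delta/4$ from a representative with $e$-value at least $\delta/4$. These two new representatives are distinct and less than $3\delta/2$ apart. The later one, $x_T$, thus has $\delta/4\le e_T<3\delta/2$. So $A$ is counted by the claim with $z=x_T$ and $r=e_T/2$.

Therefore $|\mathcal S|\le(2K_1+1)|\mathcal T|$. ∎

The main result of this section removes the factor $K$ from the number of clusters.

**Theorem 3.2.** If $(b,p)$ is admissible and $1\le c<b$, then $R_c(k)=O(k^{1/p})$.

*Proof.* Let $\mathcal C$ be the clustering of the execution with $k+1$ clusters, and let $\mathcal T^*$ attain $\mathrm{OPT}_{AV}(k)$. Put $q=\lceil\log_2K\rceil$. We show that
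$$h(\mathcal C)^p\le2\Lambda(1+c)^q\,\sigma(\mathcal T^*).\tag{5}$$
This suffices, because the $k$-clustering has maximum diameter at most $c\,h(\mathcal C)$, and $\sigma(\mathcal T^*)\le k\,\mathrm{OPT}_{AV}(k)^p$ by concavity.

Suppose that (5) fails. Start with $\mathcal S=\mathcal C$ and $\mathcal T=\mathcal T^*$. While some cell meets at most one cluster of $\mathcal S$, delete that cell. If it met a cluster, also delete the cluster from $\mathcal S$ and its points from the other cells. This preserves $|\mathcal S|>|\mathcal T|$ and does not increase $\sigma(\mathcal T)$. At the end, $\mathcal T$ partitions $\bigcup\mathcal S$ and every cell meets at least two clusters of $\mathcal S$.

Next we halve the number of cells. Each cell $T$ has $d_T<h(\mathcal C)$, so the first clustering of level larger than $d_T$ is not later than $\mathcal C$. Its clusters have diameter at most $c\,d_T$. Two of them meet $T$ and lie in $\bigcup\mathcal S$, and their union has diameter larger than $d_T$. Hence some point of another cell is within $c\,d_T$ of $T$. Join $T$ to that cell by an edge.

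Every connected component $\mathcal U$ of the resulting graph has at least two cells. By following a simple path, we see that its union has diameter at most $(1+c)\sum_{T\in\mathcal U}d_T$. Replace each component by its union. The number of cells is at least halved and, since $p\le1$, $\sigma(\mathcal T)$ grows by a factor of at most $1+c$. Every cell still meets two clusters of $\mathcal S$.

Because (5) fails, we can do this $q$ times and still have $h(\mathcal C)^p>2\Lambda\sigma(\mathcal T)$. But then $|\mathcal S|>2^q|\mathcal T|\ge K|\mathcal T|$, which contradicts Lemma 3.1. ∎

## 4 A linear bound for small tolerances

We prove admissibility by projecting a balanced piece onto a line. Fix $a>b>1$ and $0<p\le 1$, and set
$$\theta=\frac{1-b/a}{4},\qquad\Lambda=\frac2\theta,\qquad\mu(P)=\Lambda\sum_{T\in U(P)}d_T^{\,p}.$$

Given a 1-Lipschitz function $g:\mathcal X\to\mathbb R$, let
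$$J_T=[g(x_T)-d_T,\ g(x_T)+d_T].$$
This interval contains $g(T)$. Let $I(P)$ be the smallest interval containing $J_T$ for all $T\in U(P)$. Its length satisfies $|I(P)|\le\delta(P)$. Equality holds for $g=dist(x_T,\cdot)$ when $T$ belongs to a pair attaining $\delta(P)$.

An *end* of an interval is a closed subinterval that shares an endpoint with it. In the next two propositions, $S$ is $b$-balanced and $g$ is arbitrary.

**Proposition 4.1.** Let $A$ be a proper subpiece of $S$ and let $W\supseteq I(A)$ be a closed interval. Suppose that $I(A^+)$ extends beyond an endpoint $v$ of $W$, and let $r$ be the distance from $v$ to the farthest point of $I(A)$. Then $\delta(A)\ge r/a$, or some $T\in U(A^+)$ has $|J_T\cap W|\ge2\theta r$.

*Proof.* Assume that $v$ is the right endpoint, so that $I(A)$ begins at $v-r$, and assume that $\delta(A)<r/a$. Some $x\in A$ has $g(x)\le v-r+2w(A)$. By balance, every $y\in A^+$ has
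$$g(y)\le v-r+2w(A)+b\,\delta(A).$$
Some $J_T$ with $T\in U(A^+)$ extends beyond $v$, and it contains one of these values $g(y)$. Thus
$$|J_T\cap W|+2w(A)\ge r-b\,\delta(A)\ge4\theta r.$$
The largest cell of $U(A)$ has an interval of length $2w(A)$ inside $W$. So either that cell or $T$ has the required property. ∎

**Proposition 4.2.** Let $P$ be a subpiece of $S$ and let $W\ne I(P)$ be an end of $I(P)$. Then some proper subpiece $A$ of $P$ has $I(A)\subseteq W$ and $\delta(A)\ge|W|/a$, or some $T\in U(P)$ has $|J_T\cap W|\ge2\theta|W|$.

*Proof.* Take $x\in P$ in a cell $T$ whose interval contains the common endpoint of $W$ and $I(P)$. If $J_T\supseteq W$, we are done. Otherwise $J_T\subseteq W$, and we apply Proposition 4.1 to the largest subpiece $A$ of $P$ with $x\in A$ and $I(A)\subseteq W$. ∎

The next lemma is the heart of the paper. Its inductive step must lose nothing, since any loss would compound over the scales. We cover $I(S)$ by intervals whose mass is at least $2/a$ times their length. They can be chosen to overlap at most twice, but this alone still loses a factor $a$. Such a loss would require the mass to concentrate in the overlaps, and we rule that out by following the pieces as they continue to grow.

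**Lemma 4.3.** If $1<b<c_0$, then $(b,1)$ is admissible.

*Proof.* Take $p=1$ and $a=c_0$, so that
$$2+4a=3+4/a.\tag{6}$$
We prove $\mu(S)\ge\delta(S)$ for $b$-balanced $S$ by induction on $|S|$. This is clear if $|S|=1$ or $\delta(S)=0$, so assume otherwise.

Let $\nu_P$ be the measure on $\mathbb R$ with density $\theta^{-1}\sum_{T\in U(P)}\mathbf 1_{J_T}$. It has no atoms, it is supported on $I(P)$, and its total mass is $\mu(P)$. Write $\nu=\nu_S$, so that $\nu\ge\nu_P$ for every subpiece $P$.

By Proposition 4.2 and induction, for every $g$, every subpiece $P$ and every end $W$ of $I(P)$,
$$\nu_P(W)\ge|W|/a.\tag{7}$$
The case $W=I(P)$ follows by continuity.

For subpieces $L\subseteq P$, choose $g$ with $|I(P)|=\delta(P)$ and apply (7) to the two ends of $I(P)$ outside $I(L)$. The cells of $U(L)$ put no mass there, so
$$\mu(P)\ge\mu(L)+\frac{\delta(P)-\delta(L)}a.\tag{8}$$

From now on, fix $g$ with $|I(S)|=\delta(S)$. Call a subpiece $L$ *rich* if $\mu(L)\ge2\delta(L)/a$.

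**Claim 1.** The intervals of the rich subpieces cover $I(S)$.

*Proof of the claim.* Given $z\in I(S)$, take a minimal subpiece $L$ with $z\in I(L)$. Singletons are rich because $\Lambda\ge8$. If $L$ was created from $A$ and $B$, then $z$ lies strictly between $I(A)$ and $I(B)$. So $U(A)$ and $U(B)$ are disjoint, and $\mu(L)=\mu(A)+\mu(B)$. By (1), balance and induction,
$$2\delta(L)\le b\,\delta(A)+b\,\delta(B)+8w(L)\le(b+4\theta)\mu(L)\le a\,\mu(L).$$

**Claim 2.** Let $L$ be rich, and let $W$ be $I(L)$ extended by $t\ge0$ on both sides. If $W\subseteq I(S)$, then
$$\nu(W)\ge\frac{|I(L)|}a+\frac{|I(L)|+t}{a^2}.$$

*Proof of the claim.* Let $A$ be the largest subpiece with $L\subseteq A$ and $I(A)\subseteq W$. If $A=S$, then $\delta(A)\ge|I(L)|+t$. Otherwise, Proposition 4.1 applies with $r\ge|I(L)|+t$, and its second alternative gives $\nu(W)\ge2r$, which is enough. We may thus assume $\delta(A)\ge(|I(L)|+t)/a$. By (8) and richness,
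$$\nu(W)\ge\mu(A)\ge\frac{\delta(L)+\delta(A)}a,$$
and the claim follows.

Choose a minimal cover of $I(S)$ by intervals of rich subpieces. List them from left to right as $I_j=[u_j,v_j]$, $1\le j\le m$. By minimality, consecutive intervals intersect and no others do.

Put $v_0=u_1$ and $u_{m+1}=v_m$. Define the *overlaps* $O_j=[u_{j+1},v_j]$ for $0\le j\le m$, and the *private parts* $Z_j=[v_{j-1},u_{j+1}]$ for $1\le j\le m$. Then $I_j=O_{j-1}\cup Z_j\cup O_j$, and $O_0$ and $O_m$ are single points. Let $\ell_j=|Z_j|$ and $\ell_0=\ell_{m+1}=0$, and set
$$\ell=\sum_j\ell_j,\quad o=\sum_j|O_j|,\quad M_Z=\sum_j\nu(Z_j),\quad M_O=\sum_j\nu(O_j),\quad V=\sum_{j=0}^m|\ell_j-\ell_{j+1}|.$$
Thus $\delta(S)=\ell+o$ and $\mu(S)=M_O+M_Z$. We derive three inequalities.

First, summing $\nu(I_j)\ge2|I_j|/a$ over $j$ gives
$$2M_O+M_Z\ge\frac{2\ell+4o}a.\tag{9}$$

Second, apply Claim 2 to $I_j$ with $t_j=\min\{\ell_{j-1},\ell_j,\ell_{j+1}\}$. The extended interval lies in $Z_{j-1}\cup I_j\cup Z_{j+1}$, where $Z_0=Z_{m+1}=\emptyset$. Moreover,
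$$t_j\ge\ell_j-(\ell_j-\ell_{j-1})_+-(\ell_j-\ell_{j+1})_+,$$
so $\sum_jt_j\ge\ell-V$. Summing over $j$ gives
$$2M_O+3M_Z\ge\frac{\ell+2o}a+\frac{2\ell+2o-V}{a^2}.\tag{10}$$

Third, assign $O_j$ to whichever of $I_j$ and $I_{j+1}$ has the longer private part, breaking ties arbitrarily. Assign $O_0$ to $I_1$ and $O_m$ to $I_m$. Suppose that $I_j$ receives $i\in\{0,1,2\}$ overlaps, of total length $o'$. Then these overlaps together with $Z_j$ have mass at least $(i\ell_j+o')/a$. This is trivial for $i=0$, follows from (7) for $i=1$, and follows from richness for $i=2$. Since $\sum_{j=0}^m\max\{\ell_j,\ell_{j+1}\}=\ell+V/2$, we obtain
$$M_O+M_Z\ge\frac{\ell+V/2+o}a.\tag{11}$$

Add (9), (10) and (11) with multipliers $a$, $a$ and $2$. The terms in $V$ cancel, leaving
$$(2+4a)\,\mu(S)\ge(3+4/a)\,\ell+(6+4/a)\,o.$$
By (6), $\mu(S)\ge\ell+o=\delta(S)$. ∎

*Proof of Theorem 1.1(a).* Choose $b\in(c,c_0)$. Lemma 4.3 and Theorem 3.2 give $R_c(k)=O(k)$. Exact executions are $c$-approximate and $\mathrm{OPT}_{AV}(k)\le\mathrm{OPT}_{DM}(k)$, so the lower bound of Arutyunova et al. [2023] gives $R_c(k)=\Omega(k)$. ∎

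## 5 Bounds for larger tolerances

We begin with an upper bound that holds for every $c$.

**Lemma 5.1.** Let $a>b>1$ and $0<p\le1$. If $a^p\le2$ and $2^p\le1+a^{-p}$, then $(b,p)$ is admissible.

*Proof.* With the notation of Section 4, we prove $\mu(S)\ge\delta(S)^p$ for $b$-balanced $S$ by induction on $|S|$. By scaling, we may assume $\delta(S)=1$. If $w(S)\ge\theta$, then $\mu(S)\ge\Lambda\theta^p\ge1$. This covers singletons.

Otherwise, $S$ was created from two pieces $A$ and $B$, and $\mathrm{diam}(S)\ge1-4\theta=b/a$ by (1). Balance gives $\delta(A),\delta(B)\ge1/a$.

**Case 1: $U(A)$ and $U(B)$ are disjoint.** Then $\mu(S)=\mu(A)+\mu(B)\ge2a^{-p}\ge1$.

**Case 2: they share a cell.** Then $\delta(A)+\delta(B)\ge1$ by the triangle inequality. Say that $\alpha=\delta(A)\ge\delta(B)$, so $\alpha\ge1/2$. If $\alpha=1$, we are done by induction.

Otherwise, $\delta(S)$ is attained by some $T\in U(A)$ and $T'\in U(B)$. For $g=dist(x_T,\cdot)$ we have
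$$I(S)=[-d_T,1-d_T],\qquad I(A)\subseteq[-d_T,\alpha-d_T].$$
Apply Proposition 4.2 to the end $W=[\alpha-d_T,1-d_T]$. In the first alternative we get, by induction, a piece of mass at least $((1-\alpha)/a)^p$ whose cells of positive diameter are outside $U(A)$. In the second we get a cell outside $U(A)$ of diameter at least $\theta(1-\alpha)$. In both cases
$$\mu(S)\ge\alpha^p+\Big(\frac{1-\alpha}a\Big)^p.$$
The right side is concave in $\alpha$, and it is at least $1$ at both $\alpha=1/2$ and $\alpha=1$. ∎

**Theorem 5.2.** Let $p_c$ be the largest $p\le1$ with $c^p\le2$ and $2^p\le1+c^{-p}$. Then $\gamma(c)\le1/p_c$.

*Proof.* For $0<p<p_c$ both inequalities are strict, so they remain true with $c$ replaced by some $a>c$. Choose $b\in(c,a)$ and apply Lemma 5.1 and Theorem 3.2. ∎

We turn to lower bounds. For $j\ge1$, define
$$D_j=\min\{c^{j_1}+\dots+c^{j_s}\mid s\ge1,\ j_1,\dots,j_s\text{ are positive integers with sum }j\}.$$
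This sequence is subadditive and $D_1=c$. Decreasing or increasing one summand shows that $D_j\le D_{j+1}\le cD_j$.

**Theorem 5.3.** Let $2\le m\le k$ and $Q=D_{m-1}$. There is an instance with $\mathrm{OPT}_{DM}(k)=1$ and a $c$-approximate execution whose $k$ clusters all have diameter $Q^{\lfloor\log_mk\rfloor}$. In particular, $\gamma(c)\ge\log_mD_{m-1}$.

*Proof.* Let $N=\lfloor\log_mk\rfloor$ and $Y=\{0,\dots,m-1\}^N$. For distinct words $y,y'\in Y$, let $i$ be the last coordinate in which they differ, and put
$$d(y,y')=Q^{i-1}D_{|y_i-y'_i|}.$$
To check the triangle inequality for three distinct words, consider the last coordinate $i$ in which they do not all agree. If the three values are distinct, use subadditivity and monotonicity. Otherwise, two of the distances are equal and at least $Q^{i-1}$, while the third is at most $Q^{i-1}$.

For $1\le i\le N$ and $1\le j<m$, an *$(i,j)$-run* is a set of words obtained by fixing the coordinates after $i$, restricting coordinate $i$ to $j+1$ consecutive values, and leaving the others free. Number the pairs $(i,j)$ lexicographically as stages $t=1,\dots,N(m-1)$, and let $\Delta_t=Q^{i-1}D_j$. The runs of stage $0$ are the single words, and $\Delta_0=1$. For $t\ge1$, the definitions give:

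1. $1\le\Delta_t\le c\,\Delta_{t-1}$.
2. A run of stage $t$ has diameter $\Delta_t$ and is the union of two runs of stage $t-1$, which may overlap.
3. For any two runs $G,G'$ of stage $t$, possibly equal, some $y\in G$ and $y'\in G'$ have $d(y,y')\ge\Delta_t$.

The only run of the last stage is $Y$. Splitting it repeatedly by property 2 gives a complete binary tree whose leaves are labelled by words. Let $\mathcal X$ be the set of leaves of $k$ copies of this tree. Distinct leaves with labels $y,y'$ are at distance $\max\{1,d(y,y')\}$. Grouping by label gives $m^N\le k$ sets of diameter $1$, so $\mathrm{OPT}_{DM}(k)=1$.

In round $t$, perform the merges at height $t$ in all the trees. Throughout this round, the labels of every cluster include a run of stage $t-1$. Hence every pair of clusters has $\mathrm{dist}_{CL}\ge\Delta_{t-1}$, by property 3, or trivially if $t=1$. Every merged pair has $\mathrm{dist}_{CL}\le\Delta_t\le c\,\Delta_{t-1}$. So these merges are $c$-approximate, and they end with $k$ clusters of diameter $Q^N$. ∎

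*Proof of Theorem 1.1(b).* The maximum of $j^{1/j}$ over positive integers is $3^{1/3}$. So, for $c>3^{1/3}$, the number $\lambda=\min_{j\ge1}c^j/j$ exceeds $1$. Then $D_{m-1}\ge\lambda(m-1)>m$ for large $m$, and Theorem 5.3 gives $\gamma(c)>1$. ∎

*Proof of Theorem 1.1(c).* Theorem 5.3 with $m=2$ gives $R_c(k)=\Omega(k^{\log_2c})$. If $c\ge c_1$, then $p=1/\log_2c$ satisfies $c^p=2$ and $2^p\le3/2=1+c^{-p}$. So $\gamma(c)\le\log_2c$ by Theorem 5.2.

If $2\le c<c_1$, then $D_2=2c$, and $m=3$ gives $\gamma(c)\ge\log_3(2c)>\log_2c$. If $c<2$, then $\gamma(c)\ge1>\log_2c$. ∎

For example, the two theorems give $1.29\le\gamma(2)\le1.45$ and $1.63\le\gamma(3)\le1.67$. The lower bounds use $m=4$ and $m=3$, respectively.

## 6 Other linkage methods

We now consider the relaxation of Dasgupta and Laber. Let $\mathrm{Link}_f$ be the method that merges a pair minimizing $f$, with ties broken arbitrarily. The *height* of a merge is its $f$-value. A distance $f$ and a criterion $\mathrm{cost}$ *align* if:

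- (i) $\mathrm{dist}_{SL}(A,B)\le f(A,B)\le\mathrm{diam}(A\cup B)$;
- (ii) singletons have cost $0$;
- (iii) $\mathrm{cost}(A\cup B)\le\max\{\mathrm{cost}(A),\mathrm{cost}(B),f(A,B)\}$.

We state (iii) with a maximum, as it is used in their proof. Their Theorem 5.2 says that, for an aligned pair, every cluster in the $k$-clustering of $\mathrm{Link}_f$ has cost at most $k^{\log_23}\,\mathrm{OPT}_{AV}(k)$.

The number of odd entries in the first $k$ rows of Pascal's triangle satisfies $\Pi(0)=0$, $\Pi(1)=1$ and
$$\Pi(k)=\Pi(\lceil k/2\rceil)+2\Pi(\lfloor k/2\rfloor).\tag{12}$$
It is increasing, and $\Pi(2^j)=3^j$.

**Theorem 6.1.** If $f$ satisfies (i), then the first $n-k$ merges of $\mathrm{Link}_f$ have height at most $\Pi(k)\,\mathrm{OPT}_{DM}(k)$. There is a single aligned pair for which, for every $k\ge2$, some execution attains this height and produces a $k$-clustering with a cluster of cost $\Omega(k^{\log_23})\,\mathrm{OPT}_{DM}(k)$.

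*Proof.* The upper bound is the family argument of Dasgupta and Laber with an exact recurrence. Assume $\mathrm{OPT}_{DM}(k)=1$. We maintain a partition of the current clusters into families, with positive integer weights of sum at most $k$. The invariant is that a family of weight $j$ with at least two clusters covers a set of diameter at most $\Pi(j)$. Initially, each optimal cluster gives a family of weight $1$.

While more than $k$ clusters remain, some family has two of them, so the next height is at most $\Pi(k)$ by (i). When $A$ and $B$ are merged, we proceed as follows.

- If they belong to the same family, their union stays there.
- If one of them is alone in its family, the union takes its place. The other family shrinks or disappears.
- Otherwise, unite the two families and add their weights $i\ge j$. By (i) and the greedy rule, $\mathrm{dist}_{SL}(A,B)\le f(A,B)\le\Pi(j)$. The new diameter is at most $\Pi(i)+2\Pi(j)\le\Pi(i+j)$, by Proposition A.1.

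For the lower bound, define
$$f(A,B)=\begin{cases}\mathrm{dist}_{SL}(A,B)&\text{if }\mathrm{dist}_{SL}(A,B)\ge\min\{\mathrm{diam}(A),\mathrm{diam}(B)\},\\ \mathrm{diam}(A\cup B)&\text{otherwise.}\end{cases}$$
Let $\mathrm{cost}(A)$ be the length of the longest edge in a minimum spanning tree of $A$. This pair is aligned, and $f(A,B)$ is always at least the smaller of the two diameters.

Define subsets $E_k$ of the line, starting with $E_1=\{0,1\}$. For $k\ge2$, place a copy of $E_{\lfloor k/2\rfloor}$ to the right of a copy of $E_{\lceil k/2\rceil}$, leaving a gap of length $\Pi(\lfloor k/2\rfloor)$. By (12), $E_k$ has diameter $\Pi(k)$. The new gap equals the smaller diameter of the two halves, and no gap inside a half is longer.

Let $\mathcal X=E_k\times\{0,\dots,k\}$, viewed as $k+1$ rows. Distinct points with first coordinates $u,v$ are at distance $\max\{1,|u-v|\}$. Since $E_k$ consists of $k$ copies of $E_1$, we have $\mathrm{OPT}_{DM}(k)=1$.

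Close the gaps of all rows in nondecreasing order of length, taking inner gaps of the recursion first in case of ties. Closing a gap of length $t$ is a merge of height $t$. We check that no pair has a smaller $f$-value. This is clear for $t=1$. For $t>1$, every current cluster is a whole row or one of the two halves at a gap that is still open, so its diameter is at least $t$.

We end with the $k+1$ rows. Any two of them have $f$-value $\Pi(k)$, and each has cost $\Pi(\lfloor k/2\rfloor)=\Omega(k^{\log_23})$. ∎

## Appendix A. A useful inequality

The following property of $\Pi$ is known. We include a proof for completeness.

**Proposition A.1.** If $i\ge j\ge0$, then $\Pi(i+j)\ge\Pi(i)+2\Pi(j)$.

*Proof.* We use induction on $i+j$. Equality holds if $j=0$ or $i=j$, so assume $i>j\ge1$. Write $i^+=\lceil i/2\rceil$ and $i^-=\lfloor i/2\rfloor$, and similarly for $j$. Note that $i^-\ge j^+$.

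If $i$ and $j$ are not both odd, then (12) gives
$$\Pi(i+j)=\Pi(i^++j^+)+2\Pi(i^-+j^-),$$
and the result follows by applying the induction hypothesis to both terms. If both are odd, then
$$\Pi(i+j)=\Pi(i^++j^-)+2\Pi(i^-+j^+)\ge\Pi(i)+2\Pi(j^-)+4\Pi(j^+)\ge\Pi(i)+2\Pi(j).\qquad∎$$
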